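# SMALL LEARNING RATES PROTECT TWO RELU UNITS FROM DORMANCY BUT NOT THREE: FIXED OUTPUT WEIGHTS, FAST DRIFT AND LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the large-dimension limit, a thresholded ReLU unit that tracks a drifting teacher stays active if its learning rate is small enough. We determine the widths to which this guarantee extends. We study the order-parameter equations of $K$ units with output weights fixed at one, started on $K$ orthogonal teachers that then random-walk. For two units the guarantee survives: at every drift speed and every sufficiently small rate $\eta$, no unit goes dormant, even after a small enough perturbation of the thresholds. For every $K\ge3$ it fails: at sufficiently fast drift and every sufficiently small rate, an arbitrarily small perturbation, applied late enough, makes a unit dormant. If the size of the perturbation is a power of $\eta$, entry takes time $\exp\big((1+o(1))/\sqrt{2(\pi-1)K\eta}\big)$. The proofs are analytic.

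## 1 INTRODUCTION

Networks trained on moving targets accumulate dormant units, which respond to almost no input (Sokar et al., 2023; Dohare et al., 2024). Anonymous (2026), which we call the source, reduces this phenomenon to differential equations for one unit and a drifting teacher. Its Proposition A.14 proves that at every drift speed a sufficiently small learning rate prevents dormancy.

The source also studies two units that share an error. Their symmetric state is unstable at every setting it computes, and one unit goes dormant. It concludes that a small rate only delays this competition, and it leaves wider layers open. We show that its guarantee extends by exactly one unit.

Question 1: where does a layer settle at a small learning rate? Question 2: at which widths does it stay active after a small perturbation? Question 3: when it does not, how long does entry take?

We make three contributions, all for the large-dimension equations with output weights fixed at one. (1) At every width $K\ge2$, every drift speed and every small rate, the unperturbed layer stays active and converges to a symmetric state (Theorem 2). (2) For two units this state is stable, so the instability found in the source disappears at small rates (Theorem 3). For three or more units and fast drift, arbitrarily small perturbations lead all the way to dormancy (Theorem 4). (3) In that case the entry time is a stretched exponential in $1/\eta$, and we find the constant in its exponent.

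## 2 RELATED WORK

**Dormancy under drift.** The source is the closest work. We use its model and its two-unit equations, written for $K$ units. We also borrow its plan for small rates: follow a reduced flow for a finite time, then compare with linear regression. For one unit that comparison is a contraction. For several units it has neutral directions, and exponentially rare inputs decide the outcome.

**Symmetric states in online learning.** Symmetric plateaus and their instability are classical (Saad & Solla, 1995), and Straat et al. (2022) study them under drift. B. Li et al. (2026) analyze the landscape and bifurcations of two ReLU neurons. These works concern the specialization of units without thresholds, which remain active on half of the inputs. Zhao et al. (2026) show that plasticity can be limited by the rarity of inputs on which two gates disagree. Such inputs also drive our slow variables, but their units do not become inactive.

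**Sparsity from gradient noise.** Chen et al. (2023) give conditions under which noise attracts SGD to simpler subnetworks. Cornacchia et al. (2021) observe that label noise silences biased ReLU units on Gaussian inputs, and prove decay in simpler models. The idea that noise produces slow motion along a manifold of minima is due to Blanc et al. (2020) and Z. Li et al. (2022), the latter building on Katzenberger (1991). Their time scales are polynomial in the rate. Here the drift along the neutral directions vanishes to every polynomial order.

## 3 PRELIMINARIES

Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard Gaussian density, distribution function and tail. We use Gaussian integration by parts, LaSalle's principle, and three further facts.

- A closed convex set is forward invariant for a locally Lipschitz field that nowhere points strictly out of it (Nagumo's theorem).
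- Negatively correlated jointly Gaussian variables satisfy $\Pr(t_1\le0,t_2\le0)\le\Pr(t_1\le0)\Pr(t_2\le0)$ (Slepian, 1962).
- The function $\varphi/\Phi$ is convex, with derivative in $(-1,0)$ (Sampford, 1953).

## 4 METHODOLOGY

### 4.1 A layer tracking drifting teachers

On a standard Gaussian input $\xi\in\mathbb R^d$, put $x_k=w_k\cdot\xi$ and $t_k=x_k+b_k$, where $\theta_k=-b_k$ is the threshold of unit $k$. The projections of $\xi$ on $K$ orthonormal teachers are $y_1,\dots,y_K$. Set
$$\tau=\sum_ly_l^+,\qquad f=\sum_kt_k^+,\qquad e=\tau-f,\qquad \chi_k=e\,\mathbb 1\{t_k>0\}.$$
One SGD step adds $(\eta/d)\chi_k(\xi,1)$ to $(w_k,b_k)$. Each teacher then takes an independent isotropic step on the sphere, with overlap $1-\delta/d$.

Let $G_{kl}=\mathbb E[x_kx_l]$, $Q_k=G_{kk}$ and $R_{kl}=\mathbb E[x_ky_l]$. Learning time $\alpha$ counts steps divided by $d$, and a dot denotes the derivative in $s=\eta\alpha$. We study the equations of Lemma A.19 of the source, with $K$ in place of two:
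$$\dot G_{kl}=\mathbb E[\chi_kx_l+\chi_lx_k]+\eta\,\mathbb E[\chi_k\chi_l],\qquad \dot R_{kl}=\mathbb E[\chi_ky_l]-\frac\delta\eta R_{kl},\qquad \dot b_k=\mathbb E\chi_k.\tag{1}$$
Trajectories start at the trained state $G=R=\mathrm{Id}$, $b=0$. Throughout,
$$N=K-1,\quad \nu=\frac NK,\quad \bar b=\varphi(0),\quad \mu=\mathbb E\tau=K\bar b,\quad \sigma^2=\operatorname{Var}\tau=\frac{K(\pi-1)}{2\pi}.$$

### 4.2 Problem formulation

**Definition 1 (entry, nudge, safe rate).** Unit $k$ *enters* dormancy when its margin $m_k=\theta_k/\sqrt{Q_k}$ first reaches 2, as in the source. A *nudge* is an instantaneous change of the thresholds. The nudge of size $z_0$ *against unit 1* raises $\theta_1$ by $z_0$ and lowers every other threshold by $z_0/N$. A rate is *safe* if there is a positive radius such that no single nudge within that radius, at any time $\alpha\ge0$, leads to entry.

Nudges are needed because (1) preserves permutation symmetry exactly. The source breaks that symmetry by a nudge at time zero.

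### 4.3 Where the layer settles

**Theorem 2 (the symmetric state).** *Fix $K\ge2$ and $\delta>0$. For all sufficiently small $\eta$, no unit of the unperturbed trajectory enters. The trajectory converges to a symmetric resting state with $\theta_k=-\bar b+o(1)$ and $Q_k=(1+o(1))\,\bar b\,\sigma\sqrt{\eta/2}$.*

### 4.4 Two units are safe and three are not

**Theorem 3 (two units).** *Let $K=2$.*

*(a) For every $\delta>0$, every sufficiently small $\eta$ is safe, and the resting state of Theorem 2 is linearly stable in all nine order parameters.*

*(b) For every $z_0\in(0,\bar b)$ there is $\delta_0$ such that, for $\delta\ge\delta_0$ and sufficiently small $\eta$, the nudge of size $z_0$ against unit 1 makes it enter when applied at any sufficiently late time.*

By (b), the radius in (a) cannot be uniform in $(\delta,\eta)$. With a third unit there is no positive radius.

**Theorem 4 (three or more units).** *For every $K\ge3$ there are $\delta_0,\bar z>0$ such that the following holds for each $\delta\ge\delta_0$ and all sufficiently small $\eta$. For every $z_0\in(0,\bar z]$, the nudge of size $z_0$ against unit 1, applied at any sufficiently late time, makes that unit enter, with $Q_1=\Theta(\eta)$ at entry. In particular $\eta$ is not safe. If $z_0$ is a fixed positive power of $\eta$, the learning time $\mathcal T$ from nudge to entry satisfies*
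$$\log\mathcal T=\frac{1+o(1)}{\sqrt{2(\pi-1)K\eta}}.$$

The reason for the difference is the following. In the resting state all units are active on almost every input, so they almost always receive the same update. That update quickly fixes the covariance of each $x_k$ with $\sum_lx_l$. For two units this forces $Q_1\approx Q_2$, and at equal norms an imbalance of thresholds is restored. For three units the norms can differ. The unit with the higher threshold shortens its weight vector, and the restoring force is lost.

## 5 COMPARISON WITH THE REPORTED EXPERIMENTS

We run no experiments. The two-unit computations of the source use $\eta\ge0.05$. Theorem 3 is consistent with them, since our bound on $\eta$ is not explicit, but it shows that they cannot be extrapolated to $\eta\to0$. The source also reports that dormant units in a layer have shrinking weight vectors. Theorem 4 proves this signature in our setting: $Q_1$ falls from order $\sqrt\eta$ at rest to order $\eta$ at entry.

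## 6 CONCLUSION

In equations (1), the statement that small rates are safe at every drift speed is true at width two and false at every larger width. We have not determined the least drift speed in Theorem 4. We make no claim about finite dimension or trained output weights.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs use no simulation and have not been machine-checked.

## REFERENCES

Anonymous. A thresholded ReLU unit with fixed output weight goes dormant under target drift: phase diagram and entry time. Submitted to ICLR 2027, 2026.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

P. Cheridito, A. Jentzen, A. Riekert, and F. Rossmannek. A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions. *Journal of Complexity*, 72, 2022.

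E. Cornacchia, J. Hązła, I. Nachum, and A. Yehudayoff. Regularization by misclassification in ReLU neural networks. arXiv:2111.02154, 2021.

S. Dohare et al. Loss of plasticity in deep continual learning. *Nature*, 632, 2024.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19, 1991.

B. Li, M. Li, D. Wu, and T. Wang. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

D. Saad and S. A. Solla. On-line learning in soft committee machines. *Physical Review E*, 52, 1995.

M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24, 1953.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 1962.

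G. Sokar, R. Agarwal, P. S. Castro, and U. Evci. The dormant neuron phenomenon in deep reinforcement learning. *ICML*, 2023.

M. Straat et al. Supervised learning in the presence of concept drift: a modelling framework. *Neural Computing and Applications*, 34, 2022.

R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, and T. Che. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.

## A PROOFS

Appendix A.1 separates fast from slow variables. Appendices A.2 and A.3 prove Theorems 2 and 3(a). Appendices A.4 to A.6 follow a losing unit to the cutoff, and Appendix A.7 completes the proofs. Constants depend only on $K$, a positive lower bound for $\delta$, and the constants fixed in the statement at hand.

The field (1) is locally Lipschitz on $\{G\succ0,\ G\succeq RR^\top\}$. To see this, condition on $(t_k)$, whose density is smooth in $(G,b)$. Differentiating in the conditional mean and covariance of $y$ produces at worst a point mass at $y_l=0$. Its expectation is bounded because $y_l$ is standard Gaussian.

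On a null vector $\gamma$ of $G-RR^\top$, the derivative of that matrix has quadratic form $\eta\mathbb E(\gamma\cdot\chi)^2+2(\delta/\eta)|R^\top\gamma|^2\ge0$. So while $G\succ0$, solutions exist, are unique, preserve symmetries and depend continuously on their start.

### A.1 Fast variables, slow variables, and one inactive unit

Put $S=\sum_kx_k$, $T_k=\mathbb E[x_kS]$, $e_L=\tau-\sum_kt_k$, $\iota_k=\mathbb 1\{t_k\le0\}$ and $P_k=\mathbb E\iota_k$. The *linear flow* is (1) with every $\chi_k$ replaced by $e_L$. Its moments are
$$\mathbb E[e_Lx_k]=\tfrac12\sum_lR_{kl}-T_k,\qquad \mathbb E[e_Ly_l]=\tfrac12-\sum_kR_{kl},\qquad \operatorname{Var}e_L=\sigma^2+\sum_kT_k-\sum_{k,l}R_{kl}.$$
It rests when $\sum_kb_k=\mu$, $R_{kl}=R^\circ$ and $T_k=T^\circ$, where
$$R^\circ=\frac{\eta}{2(\delta+K\eta)},\qquad \varepsilon^2:=\frac{\eta(\sigma^2-K^2R^\circ/2)}{2-K\eta}\sim\frac{\eta\sigma^2}2,\qquad T^\circ=\varepsilon^2+\frac{KR^\circ}2.$$
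The *fast variables* $\zeta=(\zeta^0,\zeta^R,\zeta^T)$ are the deviations from these three conditions. Under the linear flow,
$$\begin{gathered}\dot\zeta^0=-K\zeta^0,\qquad \dot\zeta^R=-(\delta/\eta+\mathbf 1\mathbf 1^\top)\zeta^R,\\ \dot\zeta^T=-(K+\mathbf 1\mathbf 1^\top)\zeta^T+O\big(|\zeta^R|+\eta|\zeta^T|+\eta|\zeta^0|^2\big).\end{gathered}\tag{2}$$
For small $\eta$ this flow contracts Euclidean distances in $\{|\zeta|\le1\}$ at rate at least 1. The *correction*, meaning (1) minus the linear flow, is an expectation supported on $\bigcup_k\{t_k\le0\}$. On bounded states, Hölder's inequality bounds it by $O(\max_kP_k^{1-\vartheta})$ for every fixed $\vartheta>0$.

If $\sum_k\gamma_k=0$ and $Z_\gamma=\sum_k\gamma_kx_k$, then (1) gives exactly
$$\frac d{ds}\sum_k\gamma_kb_k=-\sum_k\gamma_k\mathbb E[e\iota_k],\qquad \frac d{ds}\operatorname{Var}Z_\gamma=-2\sum_k\gamma_k\mathbb E[e\iota_kZ_\gamma]+\eta\,\mathbb E\Big(e\sum_k\gamma_k\iota_k\Big)^2.\tag{3}$$
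When unit $k$ alone is inactive, $e=e_L+t_k$. Dropping the index and writing $\delta_{\rm D}$ for the Dirac mass, define
$$g=\mathbb E[(e_L+t)\iota],\quad a=P-\mathbb E[e_L\delta_{\rm D}(t)],\quad v=\tfrac\eta2\mathbb E[(e_L+t)^2\iota],\quad J=bg+Qa.$$

**Lemma A.1 (one inactive unit).** *Let $\lambda=Q/b>0$ and $n=b/\sqrt Q$, with $\Delta=n^{-2}+\lambda$ small. Suppose $\varepsilon\le3\lambda$, $|\zeta^0|\le\lambda n^{-4}$ and $|\zeta^R|+|\zeta^T|\le\lambda^2n^{-4}$. Then*
$$g=O(\lambda P),\quad a=P\Big(1-\frac{\varepsilon^2}{\lambda^2}+O(\Delta)\Big),\quad v=\varepsilon^2P(1+O(\Delta)),\quad J=2\lambda^2P(1+O(\Delta)),$$
$$\mathbb E[(e_L+t)\iota Z_\gamma]=a\,\mathbb E[xZ_\gamma]+O\big((|\zeta^R|+|\zeta^T|)P\big).$$
*At $\zeta=0$ we have $\partial_bg=a$. There the ratios $a/P$, $v/(\varepsilon^2P)$ and $J/(\varepsilon^2P)$ are smooth in $(b,Q/\varepsilon,\varepsilon,1/\delta)$, for positive $b$ and $Q/\varepsilon$, up to $\varepsilon=0$ and $1/\delta=0$.*

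*Proof.* Given $t\le0$, the variable $w=-t/\lambda$ has density proportional to $\exp(-w-w^2/2n^2)$. Its moments and its density at zero are those of a unit exponential, up to factors $1+O(n^{-2})$.

We have $R,T=O(\lambda^2)$ and $x/Q=-(1+w/n^2)/\lambda$. So given $t$, the variables $y$ and $S$ have means $O(\lambda(1+w))$, and their covariance is within $O(\lambda^2)$ of that of $(y,0)$. Expanding $\mathbb E[y_l^+\mid t]$ gives
$$\mathbb E[e_L\mid t]=-\zeta^0+\mathbb E[e_Lx]\frac xQ+O(\lambda^2(1+w)^2)=\frac{\varepsilon^2}\lambda+O(\lambda\Delta(1+w)^2).$$
Also $\mathbb E[(e_L+t)^2\mid t\le0]=\sigma^2+O(\lambda)$. This proves the estimates of $g$, $a$ and $v$, and shows that $\mathbb E[(e_L+t)t\iota]=P(2\lambda^2-\varepsilon^2+O(\lambda^2\Delta))$.

For a centered jointly Gaussian $X$, integration by parts gives
$$\mathbb E[(e_L+t)\iota X]=a\,\mathbb E[xX]+\sum_l\mathbb E[y_lX]\Pr(y_l>0,t\le0)-P\,\mathbb E[SX].$$
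Taking $X=Z_\gamma$ proves the last estimate. For $X=x$, the last two terms sum to $-P(\varepsilon^2+O(\lambda^2\Delta))$, which gives the estimate of $J$.

At $\zeta=0$ the law of $(e_L,x)$ does not depend on $b$, so $\partial_bg=a$. The conditional density of $w'=-t/\varepsilon$ is proportional to $\exp\big(-(bw'+\varepsilon w'^2/2)/(Q/\varepsilon)\big)$. The conditional moments of $e_L$ are smooth in the stated variables, with derivatives of polynomial growth in $w'$. The conditional mean vanishes at $\varepsilon=0$, so it remains smooth after division by $\varepsilon$. The formulas above then prove smoothness. □

Call a state *split* if it is invariant under simultaneous permutations of units and teachers $2,\dots,K$. Its coordinates are $\zeta$ and the *slow variables*
$$z=\nu(b_2-b_1),\qquad u=\nu\operatorname{Var}\Big(x_1-\frac1N\sum_{k\ge2}x_k\Big),\qquad q=\tfrac12\operatorname{Var}(x_2-x_3).$$
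For $K=2$ every state is split and $q$ is absent. Fully symmetric states have $z=0$ and $q=u$. Up to $O(|\zeta^0|)$ in the biases and $O(|\zeta^T|)$ in the norms,
$$b_1=\bar b-z,\quad b_2=\bar b+\frac zN,\quad Q_1=\frac{T^\circ}K+\nu u,\quad Q_2=\frac{T^\circ}K+\frac{\nu u}{N^2}+\frac{N-1}Nq.\tag{4}$$
At $\zeta=0$, and up to terms supported where two units are inactive, (3) becomes
$$\dot z=\nu(g_1-g_2),\qquad \dot u=-2\nu\Big[ua_1-v_1+\frac{ua_2-v_2}N\Big],\qquad \dot q=-2(qa_2-v_2).\tag{5}$$

### A.2 From the trained state to the resting state

At $R=0$ and $\eta=0$, the equations for $(G,b)$ describe gradient flow on $L=\frac12\mathbb E(\mu-f)^2$ with weights in $\mathbb R^K$. Cheridito et al. (2022) treat constant targets using an output bias, which our layer lacks.

**Lemma A.2 (the reduced flow).** *From $G=\mathrm{Id}$, $b=0$, this gradient flow keeps $G\succ0$ and $m_k<2$. Moreover $G\to0$ and $b_k\to\bar b$.*

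*Proof.* The flow is symmetric. Suppose the common margin $m$ equals 2, and put $M=\varphi(2)-2\bar\Phi(2)$. The second Hermite components of the units have variance $Q\varphi(2)^2/2$ and nonnegative covariances. Since $2M^2/\varphi(2)^2<0.05$, minimizing over $Q$ gives
$$2L\ge(\mu-K\sqrt QM)^2+\tfrac12KQ\varphi(2)^2\ge\frac{\mu^2}{1+0.05K}.\tag{6}$$
For $K\ge3$ this exceeds $2L(0)=(\pi-1)\mu^2/K$, so $m$ stays below 2.

For $K=2$, the right side of (6) exceeds $0.578$, while $2L(0)<0.682$ and
$$|\nabla L(0)|^2=2\Big[\frac1{8\pi}+\Big(\frac12-\frac1{2\pi}\Big)^2+\frac1{16}\Big]>0.66^2.$$
Along the first $0.14$ of path length each unit moves less than $0.1$, so $|m|\le1/9$. In a unit direction that changes $t_k$ by $D_k$, the second derivative of $L$ is at most
$$2+\sum_k\mathbb E[fD_k^2\delta_{\rm D}(t_k)]\le2+\frac{\varphi(0)}{0.9}\cdot1.12\cdot\sqrt3\,(1+m^2)<3.$$
Here we used Cauchy–Schwarz given $t_k=0$, where the other preactivation has $L^2$ norm at most $1.12$. So $|\nabla L|$ falls by at most 3 per unit of length, and $L$ falls by at least $0.66(0.14)-1.5(0.14)^2=0.063$. From then on $2L<0.56$, and (6) applies.

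Since $m<2$ and $\mathbb Ef^2$ is bounded, the parameters are bounded. With $h=\mathbb E[(\mu-f)\delta_{\rm D}(t_1)]$,
$$\dot w_k=hw_k-\sum_l\Pr(t_k>0,t_l>0)\,w_l.\tag{7}$$
The bound $h\ge-K\varphi(m)(1+2|m|)$ shows that $G$ stays positive definite at finite times.

There is no symmetric critical point with $Q>0$. At one, the concave function $t\mapsto\mathbb E[\mu-f\mid t_1=t]$ would be orthogonal to all affine functions under the law of $t_1$ on $(0,\infty)$. If it were positive at zero, it would change sign exactly once, at some $t'$, and would correlate positively with $t'-t$. Hence $h\le0$. By (7),
$$\mathbb E\Big|\sum_k\mathbb 1\{t_k>0\}w_k\Big|^2=KhQ\le0.$$
So $f$ is constant, which contradicts $f\ge t_1^+$.

Every limit point with $Q>0$ would be critical, so $Q\to0$. Finally, $\dot b=\bar\Phi(m)(\mu-Kb^+)+O(\sqrt Q)$ with $m<2$ gives $b\to\bar b$. □

Put $u^\circ=\bar b\varepsilon/\nu$. For a small constant $u_0$, consider the symmetric states
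$$\mathcal W=\{u^\circ/2\le u\le u_0,\ |\zeta|\le u^5\}.$$

*The trajectory reaches $\mathcal W$.* Along the reduced flow, (7) gives $\dot u/u\to0$. Also $P\le e^{-c/Q}$ and $Q\le u+|\zeta|$ at late times, so $\frac d{ds}|\zeta|\le-\frac12|\zeta|+u^6$. Hence $|\zeta|/u^5\to0$. Fix a time at which $u<u_0$ and $|\zeta|<u^5/2$. Up to that time (1) gives $R=O(\eta+e^{-\delta s/\eta})$. By Gronwall's inequality, for small $\eta$ the trajectory of (1) reaches $\mathcal W$ without entry.

*It stays in $\mathcal W$.* There the margins are negative, $\lambda=(\nu u/\bar b)(1+O(u))$, and distinct units are negatively correlated. Events with two inactive units therefore contribute $O(P^{3/2})$. Equation (3) and Lemma A.1 give
$$\dot u=-2uP\big[1-(u^\circ/u)^2+O(u)\big],\qquad \tfrac d{ds}|\zeta|\le-|\zeta|+CP^{0.9}.$$
So $\mathcal W$ is invariant. The matrix $G$ stays positive definite, since the term containing $\eta$ increases $\operatorname{Var}S$ near zero.

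Define
$$p=\exp(-\bar b/2\varepsilon).$$
By the same inequalities, the trajectory eventually lies in $\{|u-u^\circ|\le C\varepsilon^2,\ |\zeta|\le p^{0.7}\}$. This set is compact, convex and invariant, so by Brouwer's theorem it contains a resting state. We mark that state with a star. It has $Q^*=\bar b\varepsilon+O(\varepsilon^2)$ and $P^*=p^{1+o(1)}$.

### A.3 The neighborhood of the resting state

Here and in Appendix A.4, the quantities $b_k,Q_k,P_k,g_k,a_k,v_k,J_k$ are evaluated at $\zeta=0$. Set
$$U=\frac{\nu(u-u^*)}\varepsilon,\qquad V=\frac{(N-1)(q-u^*)}{N\varepsilon},\qquad U_2=V+\frac U{N^2},$$
with $V=0$ if $K=2$. Then $Q_1=Q^*+\varepsilon U$ and $Q_2=Q^*+\varepsilon U_2$.

**Lemma A.3 (local equations).** *Let $\varrho$ be at most a small constant. Consider split states with $|z|,|U|,|V|\le\varrho$, $|\zeta|\le p^{0.7}$ and $|\zeta-\zeta^*|\le p^{1/2}\varrho$. The field points inward on $|\zeta|=p^{0.7}$. With $E$ denoting terms of order $\varrho(\varepsilon+\varrho)$,*
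$$\begin{aligned}\dot U&=-4\nu\big[P_1(U+z+E)+P_2(U_2-z/N+E)/N\big],\\ \dot V&=-\tfrac{4(N-1)}{N\nu}P_2(U_2-z/N+E),\\ \tfrac d{ds}|\zeta-\zeta^*|&\le-\tfrac12|\zeta-\zeta^*|+p^{0.8}\varrho,\end{aligned}$$
$$\varepsilon\log(P_1/P^*)=z+U/2+E,\qquad \varepsilon\log(P_2/P^*)=-z/N+U_2/2+E.$$

*Proof.* In this region $p^{1.01}\le P_k\le p^{0.99}$, and distinct units are negatively correlated. The covariance of $(x,y)$ has least eigenvalue at least $c\varepsilon^2$, so differentiating its density costs only powers of $1/\varepsilon$. By Hölder's inequality, the correction and its first two derivatives are $O(p^{0.9})$. The parts supported where two units are inactive are $O(p^{1.8})$, as are their derivatives. With (2), this proves the claims about $\zeta$.

Let $\mathcal E$ be the true slow field minus (5), in the coordinates $(z,U,V)$. Then
$$|\mathcal E|+|\partial_{(z,U,V)}\mathcal E|=O(p^{1.6}),\qquad |\partial_\zeta\mathcal E|=O(p^{0.9}),\qquad \mathcal E-\mathcal E^*=O(p^{1.4}\varrho).\tag{8}$$
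Put $D_k=(ua_k-v_k)/P_k$. By Lemma A.1, $a_k/P_k=1-(\varepsilon b_k/Q_k)^2+O(\varepsilon)$, and this expansion may be differentiated in $(b_k,Q_k/\varepsilon)$. Therefore
$$D_1-D^*=\frac{2\varepsilon}\nu(U+z+E),\qquad D_2-D^*=\frac{2\varepsilon}\nu(U_2-z/N+E).$$
The second formula also holds with $q$ in place of $u$. Stationarity gives $P^*D^*=O(p^{1.6})$, so $(P_k-P^*)D^*=O(p^{1.5}\varrho)$. Subtracting the equations at the resting state gives $\dot U$ and $\dot V$. The last two formulas follow by differentiating $\log\bar\Phi(b/\sqrt Q)$. □

*Proof of Theorem 2.* On symmetric states $z=0$ and $U_2=U$, so $\dot U=-4P_1(U+E)$. Apply Lemma A.3 with $\varrho=\max(|U|,p^{-1/2}|\zeta-\zeta^*|)$, which is eventually $O(\varepsilon)$ by Appendix A.2. Whichever term attains the maximum decreases at relative rate at least $P_1$. So the trajectory converges to the starred state. Appendix A.2 proved the remaining claims. □

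*Proof of Theorem 3(a).* For $K=2$, exchange symmetry makes the Jacobian of (5) in $(z,U)$ diagonal. One entry is $-(4+o(1))P^*$. By $\partial_bg=a$ and stationarity, the other is
$$-a^*=-\frac{v^*}{u^*}+O(p^{1.5})=-(1+o(1))\frac{\varepsilon P^*}{2\bar b}.$$
Both dominate $p^{1.4}$. By (8) and Lemma A.3, the full linearization contracts the norm $\max(|z|,|U|,p^{-1/2}|\zeta-\zeta^*|)$.

It follows that the states which converge to the resting state without entry form a relatively open set. That set contains the compact closure of the unperturbed trajectory, and hence a neighborhood of it of positive radius. □

### A.4 Escape when $K\ge3$

Define
$$I=\frac{\bar b^2-b_1^2+\nu(q-u)}{2\bar b}=z+O\big(z^2+\varepsilon(|U|+|V|)\big).$$

**Lemma A.4 (an invariant cone).** *Let $K\ge3$, and let $I_0$ be a sufficiently small constant. A split trajectory near the resting state that starts in*
$$0<I\le I_0,\quad |U|\le\tfrac32I,\quad |V|\le\tfrac2NI,\quad |\zeta-\zeta^*|\le p^{1/2}I,\quad|\zeta|\le p^{0.7}$$
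*stays there until $I=I_0$. Meanwhile $P_1\ge P^*$ and $c\,\varepsilon P_1\min(I,\varepsilon)\le\dot I\le C\varepsilon^2P_1$.*

*Proof.* Use Lemma A.3 with $\varrho=2I$. It gives $P_1\ge P^*$ and
$$\varepsilon\log\frac{P_1}{P_2}=\Big(1+\frac1N\Big)z+\Big(1-\frac1{N^2}\Big)\frac U2-\frac V2+E\ge\frac I5.\tag{9}$$
Under (5), direct substitution gives
$$\frac{\bar b}\nu\dot I=\Big[J_1-\nu v_1-\frac{T^\circ}Ka_1\Big]-\Big[\frac{b_1}{b_2}J_2-\nu v_2-\Big(\frac{b_1}{b_2}Q_2-q+\frac uK\Big)a_2\Big].$$
Write the brackets as $\varepsilon^2P_1\Gamma_1$ and $\varepsilon^2P_2\Gamma_2$. The factor in parentheses is $T^\circ/K+O(\varepsilon I)$, and $a_k/P_k=O(\varepsilon+I)$. Lemma A.1 therefore gives
$$\Gamma_1=2-\nu+O(\varepsilon+I),\qquad \Gamma_2-\Gamma_1=O(I+I^2/\varepsilon).$$
By (9),
$$(P_1-P_2)\Gamma_1\ge cP_1\min(I/\varepsilon,1),\qquad P_2|\Gamma_2-\Gamma_1|\le C\varepsilon P_1\min(I/\varepsilon,1).$$
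The brackets agree at the resting state, so the contribution of $\mathcal E$ to $\dot I$ vanishes there. By (8) it is $O(p^{1.4}I)$ in the cone. This proves the bounds on $\dot I$.

Since $I$ increases, it suffices to check that each constrained variable moves toward zero on its faces. The following bounds hold up to terms $E$, and they use $N\ge2$.

- At $V=2I/N$ we have $U_2-z/N\ge I/(4N)$.
- At $V=-2I/N$ we have $U_2-z/N\le-2I/N$.
- At $U=-3I/2$, the bracket in $\dot U$ is at most $-P_1I/2+P_2I/4<0$.
- At $U=3I/2$, that bracket is at least $5P_1I/2-3P_2I/4>0$.

Lemma A.3 handles the two constraints on $\zeta$. □

### A.5 A Lyapunov function for the losing unit

The losing unit will shrink to scale $\varepsilon$ while the others remain linear. We first analyze the limiting system, which Appendix A.6 derives.

Let $t=x-\theta$ and $t_0=x_0+b_0$, where $(x,x_0)$ is centered Gaussian with variances $Q,G_0$ and covariance $C_0$. Put $f_0=t_0+t^+$, $\mathbb 1=\mathbb 1\{t>0\}$ and $m=\theta/\sqrt Q$. Gaussian functions without an argument are evaluated at $m$. The system is
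$$\begin{gathered}\dot b_0=-N\mathbb Ef_0,\qquad \dot\theta=\mathbb E[f_0\mathbb 1],\qquad \dot Q=-2\mathbb E[f_0\mathbb 1x]+2\bar\Phi,\\ \dot G_0=-2N\mathbb E[f_0x_0]+2N^2,\qquad \dot C_0=-\mathbb E[f_0(Nx+\mathbb 1x_0)]+2N\bar\Phi.\end{gathered}\tag{10}$$
We use the coordinates $j=-C_0/Q$ and $W=\operatorname{Var}(x_0\mid x)$.

**Lemma A.5 (the margin is unbounded).** *For every $N\ge1$, the region $\mathcal R=\{j\ge0,\ Q\ge1,\ W\ge N,\ b_0\le0\}$ is invariant under (10). Every trajectory in it has $\sup m=\infty$.*

*Proof. Invariance.* We check the four faces.

- At $j=0$, $\dot C_0=-\bar\Phi\,[N(Q-1)+W-N]\le0$.
- At $Q=1$, $\dot Q=2j\,\mathbb E[x^2\mathbb 1]-2b_0\varphi\ge0$.
- At $b_0=0$, $\dot b_0=-N\mathbb Et^+<0$.
- Since $x_0+jx$ is independent of $x$, we have $\dot W=-2W(N+j\bar\Phi)+2\mathbb E(N+j\mathbb 1)^2$. At $W=N$ this equals $2j(N+j)\bar\Phi\ge0$.

*Two Gaussian inequalities.* Put $r=\varphi/\Phi$. For a standard Gaussian $X$ conditioned on $X<m$, the gap $m-X$ has mean $\ell=m+r$, variance $\kappa=1-r\ell$ and second moment $1+m\ell$. We claim
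$$r^2(1+m\ell)\le2,\qquad \min(\ell^2/4,\ r\ell)\le\kappa.\tag{11}$$
The hazard rate of the gap is at least $r$. So the gap is dominated by an exponential variable of rate $r$, which proves the first inequality.

For $m\le0$ the gap has a decreasing density. It is then a mixture of uniform laws on intervals starting at zero, so $\kappa\ge\ell^2/3$. By Sampford's result, $\ell$ and $\kappa=1+r'$ are increasing. On $[0,0.8]$ we have $\ell^2/4<1.17^2/4<1-2/\pi\le\kappa$. For $m\ge0.8$ we have $r\ell<0.43<\kappa$. This proves (11).

*The Lyapunov function.* The variable $Z=t-t_0/N$ is updated only when $t\le0$. Put
$$\beta=\mathbb EZ,\qquad A=(1+j/N)\sqrt Q,\qquad \omega=W/N-1,\qquad A_0^2=\operatorname{Var}Z-\frac1N=A^2+\frac\omega N.$$
Let $\psi=\mathbb E[t_0\mid t\le0]=b_0+j\sqrt Q\,r$. From (10),
$$\dot\beta=\Phi\psi,\qquad A_0\dot A_0=\mathbb E[t_0(Z-\beta)(1-\mathbb 1)]+\Phi=-\Phi\big[\psi Ar+j(1+j/N)Q\kappa+\omega\big].$$
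With $m_0=-\beta/A_0$, define
$$\Lambda=\log A_0+\int_{m_0}^\infty\frac{r(m')}{1-m'r(m')}\,dm',\qquad F(A',\beta')=A'\,r(-\beta'/A').$$
The denominator is $\mathbb E[X^2\mid X<m']>0$. The integral converges at $+\infty$ and diverges as $m_0\to-\infty$. Differentiating gives
$$\frac{A_0^2(1-m_0r(m_0))}{\Phi}\,\dot\Lambda=\psi\big[F(A_0,\beta)-F(A,-Am)\big]-j(1+j/N)Q\kappa-\omega.\tag{12}$$

We change the arguments of $F$ one at a time. First, $0<\partial_{\beta'}F<1$ and $\beta+Am=(j\sqrt Q\,\ell-\psi)/N$. The product $\psi(j\sqrt Q\,\ell-\psi)$ is positive only if both factors are. Since $\psi\le j\sqrt Q\,r$, it is at most $j^2Q\min(\ell^2/4,r\ell)$. By (11),
$$\psi\big[F(A_0,\beta)-F(A_0,-Am)\big]\le j^2Q\kappa/N.$$

Second, $\partial(F^2)/\partial(A'^2)$ equals $r^2(1+m\ell)$ evaluated at $-\beta'/A'$, and so lies in $(0,2]$. With $F_1=F(A,-Am)$ and $F_0=F(A_0,-Am)$, this gives
$$0\le F_1(F_0-F_1)\le\tfrac12(F_0^2-F_1^2)\le\omega/N.$$
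Since $\psi\le j\sqrt Q\,r=jNF_1/(N+j)$, we obtain $\psi(F_0-F_1)\le j\omega/(N+j)$.

The right side of (12) is therefore at most
$$-jQ\kappa-\frac{N\omega}{N+j}\le0.\tag{13}$$

*Conclusion.* As $\Lambda$ decreases and $A_0\ge1$, both $A_0$ and $\beta$ are bounded above. Hence $Q,j,W$ are bounded and the solution is global. Suppose $m$ is bounded above. Then $\beta=-\theta-b_0/N$ and $b_0\le0$ show that $\theta$ and $b_0$ are bounded too.

By LaSalle's principle and (13), there is then a trajectory in $\mathcal R$ with $j\equiv0$ and $W\equiv N$. The first face computation forces $Q\equiv1$ on it. The second then forces $b_0\equiv0$, which contradicts the third. □

### A.6 Descent to the cutoff

For a split state put $B=\bar b-z$, $\tilde Q=T^\circ/K+\nu u$, $l=\tilde Q/(\varepsilon B)$ and $\hat q=(N-1)q/(N\varepsilon)$, with $\hat q=0$ if $K=2$.

**Lemma A.6 (descent).** *Fix $K\ge2$ and constants $0<B_0<\bar b$, $0.9\le l_-<1<l_+$ and $q_0\ge0$ such that*
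$$\frac{(\bar b+(\bar b-B_0)/N)^2}{q_0+l_+B_0/N^2}>\frac{B_0}{l_-}.\tag{14}$$
*There is $\delta_0$ such that the following holds for $\delta\ge\delta_0$ and small $\eta$. From a split state with $B=B_0+o(1)$, $\hat q\le q_0+o(1)$, $l\in[l_-,l_+]$ and $|\zeta|\le p^{0.7}$, unit 1 enters within time $\exp\big((B_0/l_-+o(1))/2\varepsilon\big)$. At entry $Q_1=\Theta(\eta)$.*

*Proof.* Take $\delta\ge2$, so that $T^\circ/\varepsilon^2=1+\pi/((\pi-1)\delta)+o(1)<2$. Put $n=B/\sqrt{\tilde Q}$, so that $B=\varepsilon ln^2$ and $\tilde Q=\varepsilon^2l^2n^2$. Choose a small constant $\vartheta$ and a large constant $n_0$, both independent of $\delta\ge2$. We claim that the following conditions persist until $n=n_0$:
$$\begin{gathered}l\in[l_-,l_+],\qquad B\le B_0+\vartheta,\qquad \hat q\le q_0+\vartheta,\\ |\zeta^0|\le\varepsilon n^{-5},\qquad|\zeta^T|\le\varepsilon^2n^{-5},\qquad|\zeta^R|\le\varepsilon^2n^{-6}.\end{gathered}\tag{15}$$

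*The other units are linear.* Under (15), $\log P_1\ge-(B+o(1))/(2l_-\varepsilon)$ and $\log P_2\le-b_2^2/2Q_2$. By (4), (14) and Hölder's inequality, inputs on which some unit $k\ge2$ is inactive contribute $O(e^{-c/\varepsilon}P_1)$ to each equation. These terms are absorbed in the errors below.

*The slow variables.* Equation (3) and Lemma A.1 give
$$\dot B=-\nu g_1+O(e^{-c/\varepsilon}P_1),\qquad \dot{\tilde Q}=-2\nu^2(ua_1-v_1)+O(\varepsilon^2n^{-4}P_1).$$
Hence $\dot n/n=O(P_1)$, and
$$\dot l/l=-2\nu P_1\big[1-l^{-2}+O(n^{-2}+\varepsilon)\big],$$
$$\frac d{ds}(B^2+\tilde Q)=-2\nu\varepsilon^2P_1\Big[2l^2-\nu-\frac{T^\circ}{K\varepsilon^2}(1-l^{-2})+O(n^{-2}+\varepsilon)\Big]\le-\nu\varepsilon^2P_1.$$
For the last inequality, the main term in brackets is at least $2l^2-1\ge0.62$ when $l\le1$, and at least $2l^2-2+l^{-2}\ge1$ when $l\ge1$.

Thus $l$ stays in its interval, $B\le B_0+o(1)$, and $\int P_1\,ds=O(\varepsilon^{-2})$. By (3), $\dot q=O(e^{-c/\varepsilon}P_1)$, so $\hat q$ changes by $o(1)$.

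*The fast variables.* With the other units active, $\chi_1=e_L-e_L\iota_1$ and $\chi_k=e_L+t_1\iota_1$ for $k\ge2$. In the equation for $T_k$ with $k\ge2$, symmetry lets us replace $x_k$ by $(S-x_1)/N$. The conditional moments and the integration by parts in Lemma A.1 then bound the corrections to $\dot\zeta^0$, $\dot\zeta^T$ and $\dot\zeta^R$ by $C\varepsilon P_1$, $C\varepsilon^2n^2P_1$ and $CP_1$.

On the corresponding faces of (15), the inward speeds from (2) are at least $c\varepsilon n^{-5}$, $c\varepsilon^2n^{-5}$ and $cn^{-6}$. Since $P_1\le e^{-n^2/3}$, these speeds dominate both the corrections and the motion of the faces. This proves the claim. So $n$ reaches $n_0$ within time $C\varepsilon^{-2}/\min P_1$, which obeys the stated bound.

*The last stage.* Put $t=t_1/\varepsilon$ and $t_0=(\sum_{k\ge2}t_k-\mu)/\varepsilon$. At $n=n_0$, in the notation of Appendix A.5,
$$Q=l^2n_0^2+O(1),\quad b_0=-ln_0^2+O(1),\quad j=1-O(n_0^{-2}),\quad W=\frac{\operatorname{Var}(S\mid x_1)}{\varepsilon^2}\ge K-O(n_0^{-2}).$$
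These states lie in a compact subset of $\mathcal R$ that is independent of $\eta$ and of $\delta\ge2$. By Lemma A.5 and compactness, every solution of (10) from that subset exceeds margin 3 before a common finite time.

We compare with (1) on that interval, for as long as the rescaled state stays in a compact neighborhood of these solutions. The other units have $b_2=\mu/N+O(\varepsilon)$ and $Q_2=O(\varepsilon)$, so their inactivity is exponentially rare and $\hat q$ stays bounded. Restarting the clock, (1) gives $|R|\le C\varepsilon^2(1/\delta+e^{-\delta s/\eta})$. Gaussian conditioning gives
$$\mathbb E[e/\varepsilon\mid t,t_0]=-f_0+O(|R|/\varepsilon^2+\varepsilon),\qquad \frac\eta{\varepsilon^2}\mathbb E[e^2\mid t,t_0]=2+O(\varepsilon),$$
with errors measured in $L^2$. So the rescaled equations are (10) up to $O(\varepsilon+1/\delta+e^{-\delta s/\eta})$.

By Gronwall's inequality, for large $\delta$ and small $\eta$ the margin reaches 2. Until then $Q_1/\varepsilon^2$ stays bounded above and away from zero. □

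### A.7 Entry and its time

*Proof of Theorem 3(b).* A nudge against unit 1 adds $z_0$ to $z$ and changes none of $u,q,\zeta$. By Theorem 2, a sufficiently late nudge produces a state covered by Lemma A.6, with
$$B_0=\bar b-z_0,\qquad q_0=0,\qquad l_+=(\bar b+z_0)/B_0,\qquad l_-=\max(0.9,\,B_0/\bar b).$$
The left side of (14) is $\bar b+z_0$, and the right side is at most $\bar b$. □

*Proof of Theorem 4.* Fix a small $I_0$ that works for all $\delta\ge2$, and put $\bar z=I_0/2$. By Theorem 2, a sufficiently late nudge of size $z_0\le\bar z$ places the state in the cone of Lemma A.4. The trajectory then reaches $I=I_0$. At that time it satisfies the initial conditions of Lemma A.6, with
$$B_0=\sqrt{\bar b^2-2\bar bI_0},\qquad l_\pm=\frac{\bar b\pm1.55I_0}{B_0},\qquad q_0=\Big(1-\frac1{N^2}\Big)\bar b+\frac{2I_0}N.$$
The left side of (14) is $\bar b-1.55I_0/N^2+O(I_0^2)$. The right side is $\bar b-0.45I_0+O(I_0^2)$. Since $N\ge2$ and $1.55/4<0.45$, condition (14) holds. So unit 1 enters, with $Q_1=\Theta(\eta)$.

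Now let $z_0$ be a fixed positive power of $\eta$. By Lemma A.4, the time spent in the cone is at most
$$\frac{C(1+\log(1/z_0))}{\varepsilon^2P^*}=p^{-1+o(1)}.$$
The descent takes less than this bound, because $B_0/l_-<\bar b$. Conversely, $I$ must double before entry. While it does, $I=o(1)$, so $P_1=p^{1+o(1)}$ by Lemma A.3. The upper bound on $\dot I$ shows that doubling takes time at least $p^{-1+o(1)}$.

Passing from $s$ to $\alpha$ multiplies times by $1/\eta$, which does not affect the leading exponent. Therefore
$$\log\mathcal T\sim\frac{\bar b}{2\varepsilon}\sim\frac{\bar b}{\sigma\sqrt{2\eta}}=\frac1{\sqrt{2(\pi-1)K\eta}}.\qquad\square$$
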